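# Reflection-calibration and the price of family-wise error control in correlated Gaussian regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection in the Gaussian linear model with a fixed full-rank design, $p<n$ covariates and unknown variance. We ask how much sensitivity is lost when the Family-Wise Error Rate (FWER) must be controlled at every coefficient vector.

We reflect the response once per variable and compare each observed score with the largest reflected score. With a margin, this controls the FWER in finite samples for arbitrary Lipschitz scores. By smoothing, it can be applied to any selection procedure.

For the optimality results, the correlation matrix of the least-squares estimates has bounded norm and $n-p\ge\log p$. Consider any class of signals with known signs and at most $p^a$ active variables, whose expected z-scores are at least $t\sqrt{2\log p}$, both bounds being essentially attained by one signal. The optimal exponent of the number of missed variables is then the larger of two terms. One is the optimal exponent when the FWER is controlled on the class alone, up to an arbitrarily small increase of the noise. The other is $[a-(2t-\sqrt a)_+^2]_+$, whatever the design and the class. With unknown signs we prove a weaker upper bound. For the usual sparse classes and designs whose inverse Gram matrix has boundedly many nonzero entries per row, the second term never dominates, even with unknown signs.

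## 1 Introduction

When covariates are correlated, a selection procedure can mistake an inactive variable for an active neighbour. The tests of Lockhart et al. (2014), Fithian et al. (2015) and Pluntz et al. (2024) along the Lasso path do not exclude this error. Their null hypothesis is that the current model contains all the active variables, and rejecting it does not show that the next variable is active. Pluntz et al. bound the risk of a false selection when active and inactive variables are orthogonal. In their simulations with strong Toeplitz correlations, the FWER is no longer controlled.

Applying the procedure of Holm (1979) to the least-squares estimates controls the FWER at every coefficient vector, which we call *strong control*. But for sparse signals and unit-norm covariates it needs coefficients of size $\sigma\sqrt{2v\log p}$, where $v$ is the variance inflation factor. We determine how much of this loss is unavoidable.

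Several methods use sparsity to improve on least squares. Wasserman and Roeder (2009) screen on one part of the sample and test on another. Barber and Candès (2015) add knockoff variables, and Janson and Su (2016) use them for family-wise errors. Fithian and Lei (2022), Luo et al. (2022) and Sengupta and Janson (2026) use conditioning on sufficient statistics. Phase diagrams are known for the Hamming loss (Ji and Jin, 2012; Jin et al., 2014) and for particular false discovery rate procedures (Ke et al., 2020). We know of no earlier result that gives strong control to an arbitrary procedure with a provably minimal increase in the number of missed variables.

Our starting point is the calibration of Pluntz et al., which changes the response while preserving its fit on a set $A$ of variables. We take for $A$ all the variables but one, and calibrate by a reflection. Such one-variable symmetries also underlie Gaussian mirrors (Xing et al., 2023) and one-at-a-time knockoffs (Guan et al., 2025). They do not provide the joint exchangeability of knockoffs, and the thresholds built directly on them have approximate or asymptotic guarantees. We show that the Gaussian Poincaré inequality can replace joint exchangeability. The resulting lemma proves both the validity and the power of our method.

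Section 2 fixes the notations. Section 3 gives the algorithm and its error control, and Section 4 adapts it to other outcomes. Section 5 applies it to an arbitrary selection procedure. Section 6 gives a lower bound and the main theorem, and Section 7 treats Toeplitz designs. The longer proofs are in the supplementary material at the end.

## 2 Problem statement and notations

Let $X\in\mathbb R^{n\times p}$ have rank $p$, with $2\le p<n$, and let
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).$$
An intercept can be projected out beforehand. The active set is $S=\{j:\beta_j\ne0\}$. Write $\nu=n-p$, let $\hat\sigma^2$ be the usual unbiased variance estimate, and put
$$\Omega=(X^TX)^{-1},\qquad u_j=\frac{X\Omega e_j}{\sqrt{\Omega_{jj}}},\qquad z_j=u_j^Ty,\qquad \theta_j=\frac{\beta_j}{\sqrt{\Omega_{jj}}},\qquad \ell=\sqrt{2\log p}.$$
The unit vector $u_j$ is orthogonal to every column of $X$ except $X_j$, and $z_j\sim\mathcal N(\theta_j,\sigma^2)$. The standard normal distribution function is $\Phi$.

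Let $R=(u_j^Tu_k)$ be the correlation matrix of the least-squares estimates, and let
$$\kappa=\lambda_{\max}(R)\in[1,p].$$
A bound on $\kappa$ allows very strong collinearity. For example, if $X^TX=(\rho^{|j-k|})$, then $R$ is tridiagonal. Changing the sign of every other coordinate turns $R$ into $2I-R$, so $\kappa\le2$ however close $\rho$ is to $1$.

A *procedure* is a possibly randomized set $\hat S(y)\subset\{1,..,p\}$. It *misses* the variables of $S\setminus\hat S$. We fix $\alpha\in(0,1/4]$.

**Definition 1.** A procedure has *strong control* if $\mathrm P_{\beta,\sigma}(\hat S\not\subset S)\le\alpha$ for all $\beta\in\mathbb R^p$ and all $\sigma>0$.

## 3 Calibration by reflection

Define
$$M_jy=y-2z_ju_j .$$
In the model without variable $j$, the responses $y$ and $M_jy$ have the same estimated coefficients and the same estimated variance. Thus $M_jy$ is calibrated on $y$ in the sense of Pluntz et al. If $\beta_j=0$, it also has the same distribution as $y$.

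Some of these reflections move $y$ by a distance of order $\sigma\ell$. The next lemma shows that, when $\kappa$ is bounded, those of the inactive variables nevertheless all leave a given Lipschitz function nearly unchanged.

**Lemma 1.** *Let $Y\sim\mathcal N(\mu,\sigma^2I)$ in a Euclidean space. Let $P_1,..,P_m$ be orthogonal projections with $\sum_jP_j\preceq\kappa I$, and let $M_j=I-2P_j$. For every 1-Lipschitz function $h$ and every $r\ge2$,*
$$\sum_{j=1}^m\mathrm P\big(h(M_jY)>h(Y)+r\sigma,\ \langle P_jY,\mu\rangle\le0\big)\le\kappa\,\Phi(1-r/2).$$

The proof is in Section S1. The projections need not commute, and their number enters only through $\kappa$.

Call measurable functions $W_1,..,W_p:\mathbb R^n\to\mathbb R$ *$L$-Lipschitz scores* if $|W_j(y+w)-W_j(y)|\le L\|w\|$ for all $y$ and all $w$ in the column space of $X$. They may depend on $\hat\sigma$ in any way. From now on, $r/2$ is the upper $\alpha/(2\kappa)$ quantile of the Student distribution with $\nu$ degrees of freedom and noncentrality $1$.

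**Algorithm 1 (Reflection-calibration).**

1. Compute $W_k(y)$ and $W_k(M_ky)$ for each $k$.
2. Compute $h(y)=\max_kW_k(M_ky)$.
3. Select every $j$ such that $W_j(y)>h(y)+Lr\hat\sigma$, and report the sign of $z_j$.

**Theorem 1.** *For every full-rank design with $p<n$ and all $L$-Lipschitz scores, Algorithm 1 has strong control. This remains true if wrong signs are counted as errors.*

*Proof.* Condition on the least-squares residual. This fixes $\hat\sigma$ and leaves an isotropic Gaussian vector in the column space of $X$. Since $M_j^2=I$, we have $h(M_jy)\ge W_j(y)$. Therefore selecting $j$ implies
$$h(M_jy)>h(y)+Lr\hat\sigma .$$
This selection is an error when $z_j\theta_j\le0$, which is the condition $\langle P_jy,X\beta\rangle\le0$ for $P_j=u_ju_j^T$. Moreover $\|\sum_jP_j\|=\kappa$.

By Lemma 1, the conditional probability of an error is at most $2\kappa\Phi(1-r\hat\sigma/(2\sigma))$. The factor $2$ makes this bound trivially true when $r\hat\sigma/\sigma<2$. With $Z$ an independent standard normal variable, the expectation of the bound is $2\kappa\,\mathrm P\big((1+Z)\sigma/\hat\sigma\ge r/2\big)=\alpha$. ∎

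For example, let the columns have unit norm, and let $W_j$ be the inner product of $X_j$ with the residual of the Lasso fitted without variable $j$, at a penalty that is fixed or depends on $\hat\sigma$. That residual is the projection of $y$ on a convex set. Hence Theorem 1 applies with $L=1$, whatever the correlations.

## 4 Case of generalized linear models

With Gaussian covariates, one can reflect the covariates instead of the response. In this section only, $n$ and $p$ are arbitrary and $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries and $\Sigma\succ0$ is known. The outcome may be binary, Poisson or of any other type, provided that it depends on $X$ only through $X_S$.

Let $w_j$ be the unit vector along $\Sigma^{-1/2}e_j$. Put $M_jG=G(I-2w_jw_j^T)$ and $\kappa_\Sigma=\|\sum_jw_jw_j^T\|$.

**Corollary 1.** *Let the scores $W_j(G,y)$ be $L$-Lipschitz in $G$ for the Frobenius norm, and let $c\ge2$. Selecting $j$ when $W_j(G,y)>\max_kW_k(M_kG,y)+Lc$ gives an FWER of at most $\kappa_\Sigma\Phi(1-c/2)$.*

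*Proof.* Given $(X_S,y)$, the component of $G$ in the subspace $\{G:G\Sigma^{1/2}e_k=0\text{ for }k\in S\}$ is centred standard Gaussian, and the other component is fixed. For $j\notin S$, this subspace contains the range of the projection $G\mapsto Gw_jw_j^T$. Apply Lemma 1 as in the proof of Theorem 1. ∎

The results on sensitivity below concern the linear model only.

## 5 Variable selection procedure

Let $\hat S$ be any procedure, for instance the sequential procedure of Pluntz et al. Its output is discontinuous in $y$, so we replace it by selection probabilities, in the spirit of Meinshausen and Bühlmann (2010). For $\delta>0$ and $Z\sim\mathcal N(0,I_n)$, put
$$f_k(y)=\mathrm P\big(k\in\hat S(y+\delta Z)\big),\qquad\psi_k=\delta\,\Phi^{-1}(f_k).$$

**Lemma 2** (Cohen et al., 2019; Salman et al., 2019). *For every measurable $F:\mathbb R^n\to[0,1]$, the function $y\mapsto\delta\Phi^{-1}(\mathrm E F(y+\delta Z))$ is 1-Lipschitz, or identically $+\infty$, or identically $-\infty$.*

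Choose a parameter $d\in[1,\ell]$ and put $K=\ell/d$. Error control will require nothing of $\hat S$. The sensitivity bounds require the following, at the true $\beta$ only.

**Conditions 1.** At the coefficient vector $\beta$ and the noise variance $\sigma^2+\delta^2$,
$$\mathrm P(\hat S\not\subset S)\le1/4\qquad\text{and}\qquad\mathrm P(|S\setminus\hat S|>m)\le\pi .$$

### 5.1 Known signs

Suppose that the effects of interest have known signs, as with harmful drug exposures. After changing the signs of some columns, they are positive.

**Algorithm 2.** Run Algorithm 1 with $L=K$ and
$$W_k=\max\big\{0,\ \min\{K(\psi_k-d\delta),\ z_k\}\big\}.$$

Put
$$\hat x=\max_{k\in S}(-z_k)_+,\qquad q=\Phi\big(-d-\sigma(d+2r)/\delta\big).$$

**Theorem 2.** *Algorithm 2 has strong control for every $\hat S$, $\delta$ and $d$. If $\beta\ge0$ and Conditions 1 hold, it misses at most*
$$\frac{2m}{q}+\#\big\{j\in S:\ z_j\le\hat x+2r\sigma\ell/d\big\}\tag{1}$$
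*variables, except on an event of probability at most*
$$2\kappa\,\Phi\Big(1-\frac{d\delta}{4\sigma}\Big)+\frac1\ell+e^{-\nu/2}+\frac{2\pi}q .$$

The proof is in Section S2.

In asymptotic statements, $p\to\infty$, $\sigma$ and $\delta$ are fixed, and we assume the following.

**Conditions 2.** $\kappa$ is bounded and $\nu\ge\log p$.

Then $r$ is bounded. If $\pi\to0$, we can let $d\to\infty$ so slowly that
$$q\ge\max\{\sqrt\pi,\ (\log p)^{-1/2}\}.\tag{2}$$
The exceptional probability in Theorem 2 then tends to $0$, and the threshold in (1) is $\hat x+o(\ell)$. Thus the Bonferroni threshold $\sigma\ell$ is replaced by the size of the most negative z-score among the *active* variables.

### 5.2 Unknown signs

Reflecting a strong negative effect can produce a convincing positive one. With unknown signs we therefore simulate $z_k$ afresh instead of reflecting it.

Let $[\sigma_-,\sigma_+]$ be the equal-tailed $\chi^2$ confidence interval for $\sigma$ at level $1-\alpha/3$. Put $\eta=1-\sigma_-/\sigma_+$ and $\ell_\alpha=\Phi^{-1}(1-\alpha/(6p))$, and define $r'$ by $\kappa\Phi(1-r'/2)=\alpha/6$.

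**Algorithm 3.**

1. Simulate $G\sim\mathcal N(0,I_p)$ and put $y^{(k)}=y+(\sigma_-G_k-z_k)u_k$.
2. Compute
$$h=\max\Big\{0,\ \max_k\min\big\{K(\psi_k(y^{(k)})-d\delta),\ \sigma_-|G_k|,\ K(3d\sigma_+-|z_k|)\big\}\Big\}.$$
3. Select every $j$ such that $|z_j|\ge3d\sigma_+$ and
$$\min\big\{K(\psi_j(y)-d\delta),\ |z_j|,\ 2\ell\sigma_+\big\}>h+K\sigma_+(r'+\eta\ell_\alpha).$$
4. Also select every $j$ such that $|z_j|>\sigma_+\ell_\alpha$.

For $a\in(0,1)$ and $t>0$, define
$$e_+(a,t)=\big[a-(2t-\sqrt a)_+^2\big]_+,\qquad e_\pm(a,t)=\Big[a-\big(t-\sqrt{(a-t^2)_+}\big)_+^2\Big]_+ .$$
We have $e_+\le e_\pm$, and both vanish exactly when $t\ge\sqrt a$.

**Theorem 3.** *Algorithm 3 has strong control for every $\hat S$, $\delta$ and $d$. Assume further Conditions 1 with $\pi\to0$, Conditions 2, and that $d\to\infty$ subject to (2). If $|S|\le p^a$ and $|\theta_j|\ge\sigma t\ell$ on $S$, then for every $e>e_\pm(a,t)$ it misses at most $2m/q+p^e$ variables with probability tending to $1$, uniformly over such $\beta$.*

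The proof is in Section S3.

### 5.3 Monte Carlo estimation

Each algorithm uses $2p$ selection probabilities, evaluated at $p+1$ response vectors. Run $\hat S$ on $\lceil(\log p)^3\rceil$ perturbations of each vector. By Hoeffding's inequality, all the estimates are within $1/\log p$ of their targets, except with probability $4/p$.

Subtract $1/\log p$ from the estimates at $y$, add it to the others, and clip to $[0,1]$. Outside the exceptional event, the selected set is then contained in that of the exact algorithm. Running at level $\alpha-4/p$, for $p>4/\alpha$, therefore gives strong control. Under (2) the estimation errors are $o(q)$, so they affect only the constants in the sensitivity proofs.

## 6 Extended theorem: the price of strong control

### 6.1 Lower bound

The second term of (1) cannot be avoided, even by a procedure designed for the true $\beta$.

**Theorem 4.** *Suppose that $\kappa$ is bounded and $0<t<\sqrt a<1$. Let $\beta$ have a set $T$ of $p^{a+o(1)}$ active variables with $|\theta_j|\le\sigma(t+o(1))\ell$. Consider any procedure with strong control.*

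1. *For every $e<e_+(a,t)$, it misses more than $p^e$ variables with probability at least $1-\alpha-o(1)$.*
2. *If $t<\sqrt a/2$, the expected proportion of $T$ that it selects is at most $\alpha+o(1)$.*

The proof is in Section S4. A few variables of $T$ can be made inactive without a detectable change in the distribution of the data. A procedure with strong control must then give up the variables that resemble them.

### 6.2 Statement of the theorem

Let $\Theta=(\Theta_p)$ be a sequence of sets of coefficient vectors.

**Definition 2.** The *strong exponent* $e_{\rm str}(\sigma)$ is the infimum of the $e>0$ for which some sequence of procedures with strong control satisfies
$$\sup_{\beta\in\Theta_p}\mathrm P_{\beta,\sigma}\big(|S\setminus\hat S|>p^e\big)\to0 .$$
The *restricted exponent* $e_{\rm res}(\sigma)$ is defined in the same way, except that the FWER need only be at most $\alpha$ for $\beta\in\Theta_p$ and at noise level $\sigma$.

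Since a procedure can add noise to its input, $e_{\rm res}$ is nondecreasing. It therefore equals its right limit $e_{\rm res}(\sigma+)$ for all but countably many $\sigma$.

**Theorem 5.** *Assume Conditions 2, and fix $a\in(0,1)$ and $t>0$. Suppose that every $\beta\in\Theta_p$ has $|S|\le p^a$ and $|\theta_j|\ge\sigma t\ell$ on $S$. Suppose also that some $\beta\in\Theta_p$ has $p^{a-o(1)}$ active variables with $|\theta_j|\le\sigma(t+o(1))\ell$. If all the vectors of $\Theta_p$ are nonnegative, then*
$$\max\{e_{\rm res}(\sigma),\,e_+(a,t)\}\ \le\ e_{\rm str}(\sigma)\ \le\ \max\{e_{\rm res}(\sigma+),\,e_+(a,t)\}.$$
*For arbitrary signs, the same inequalities hold with $e_\pm$ in place of $e_+$ on the right.*

*Proof.* Strong control implies restricted control. Together with Theorem 4, this gives the left inequality.

For the right inequality, take $\sigma'>\sigma$ and $e>e_{\rm res}(\sigma')$. Some procedure then satisfies Conditions 1 uniformly on $\Theta_p$, with $\delta^2=\sigma'^2-\sigma^2$, $m=p^e$ and $\pi\to0$. Choose $d\to\infty$ as in (2), so that $2m/q=p^{e+o(1)}$. For arbitrary signs, apply Theorem 3.

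For nonnegative vectors, apply Theorem 2. For each $\varepsilon>0$, a union bound gives $\hat x\le\sigma\ell\big((\sqrt a-t)_++\varepsilon\big)$ with probability tending to $1$. The expected number of $j\in S$ with $z_j\le\sigma\ell\big((\sqrt a-t)_++2\varepsilon\big)$ is at most
$$p^{\,a-(t-(\sqrt a-t)_+-2\varepsilon)_+^2}.$$
As $\varepsilon\to0$, the positive part of this exponent tends to $e_+(a,t)$. Use Markov's inequality, then let $\sigma'\downarrow\sigma$. ∎

The class may encode any prior knowledge about the support, and its restricted exponent need not be known. With known signs, the only additional cost of strong control is $e_+$. For $s=p^a$ signals, this term leaves almost all of them selectable once their expected z-scores exceed $\frac12\sqrt{2\log s}$ by a fixed factor greater than one.

## 7 Application to Toeplitz and related designs

Let $\Theta(a,t)$ be the class of all $\beta$ with $|S|\le p^a$ and $\sigma t\ell\le|\theta_j|\le\sigma p$ on $S$. Let $\Theta^+(a,t)$ be its nonnegative part. Assume $\nu\ge\log p$.

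**Corollary 2.** *Suppose that each row of $(X^TX)^{-1}$ has at most $\Delta$ nonzero entries, with $\Delta$ fixed. Then, on both $\Theta(a,t)$ and $\Theta^+(a,t)$,*
$$e_{\rm res}(\sigma)\le e_{\rm str}(\sigma)\le e_{\rm res}(\sigma+).$$

**Corollary 3.** *Let $X^TX=(\rho^{|j-k|})$ with $\rho\in[0,1)$ fixed, and let $v=(1+\rho^2)/(1-\rho^2)$. On $\Theta^+(a,t)$,*
$$e_{\rm str}(\sigma)=e_{\rm res}(\sigma)=\Big[a-\min\big\{(t\sqrt v-1)_+,\ (t-\sqrt a)_+\big\}^2\Big]_+ .$$

The proofs are in Section S5.

This is the correlation structure on which Pluntz et al. observed the loss of FWER control. Here strong control costs nothing in the exponent. Almost all of $p^a$ signals can be found as soon as $t>\max\{v^{-1/2},\sqrt a\}$, whereas the Bonferroni and Holm procedures need $t\ge1$. For $\rho=0.99$, $v^{-1/2}$ is about $0.1$.

## 8 Discussion

Theorem 5 separates two difficulties. One is finding the signals when they are assumed to lie in a given class. The other is ruling out errors when that assumption is false. With known signs and bounded $\kappa$, the cost of the second depends only on the number of signals and their z-scores. It is attained with $O(p\log^3p)$ calls to a procedure that solves the first.

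Error control holds in finite samples, but optimality concerns exponents only. The margin is substantial at moderate sizes: $r\approx6.5$ for $\alpha=0.05$, $\kappa=2$ and large $\nu$. We have not evaluated the algorithms numerically. Their output need not be a model of the Lasso path, and the sensitivity bounds apply only where the initial procedure satisfies Conditions 1.

We leave open the gap between $e_+$ and $e_\pm$ for general classes with unknown signs, as well as the price when $\kappa$ is unbounded.

---

# Supplementary material: proofs

We use two standard facts about a Gaussian vector $Y$ with identity covariance and a 1-Lipschitz function $g$ (see Boucheron et al., 2013).

- **Poincaré inequality:** $\mathrm{Var}\,g(Y)\le\mathrm E\|\nabla g(Y)\|^2$.
- **Isoperimetric inequality:** for $c\ge0$, $g(Y)$ exceeds a median by more than $c$ with probability at most $\Phi(-c)$.

## S1 Proof of Lemma 1

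By scaling, take $\sigma=1$. Let $h_0$ be a median of $h(Y)$, let $c=r/2-1$, and put
$$g=\mathrm{sign}(h-h_0)\,(|h-h_0|-c)_+ .$$
This function is 1-Lipschitz, and its gradient vanishes almost everywhere on $\{g=0\}$. Hence
$$\mathrm E\|\nabla g(Y)\|^2\le\mathrm P(|h(Y)-h_0|>c)\le2\Phi(-c).\tag{3}$$

Let $E_j=\{y:h(M_jy)>h(y)+r,\ \langle P_jy,\mu\rangle\le0\}$, and let $\varphi$ be the density of $Y$. We use three facts.

- The sets $E_j$ and $M_jE_j$ are disjoint, since $M_j$ increases $h$ on the first and decreases it on the second.
- On $E_j$ we have $\varphi(M_jy)\ge\varphi(y)$, since $\|M_jy-\mu\|^2-\|y-\mu\|^2=4\langle P_jy,\mu\rangle$.
- On $E_j$ we have $g(M_jy)-g(y)>r-2c=2$.

Let $g_j(y)=\mathrm E[g(Y)\mid(I-P_j)Y=(I-P_j)y]$. This function is invariant under $M_j$. By the third fact, on $E_j$,
$$(g-g_j)^2(y)+(g-g_j)^2(M_jy)\ge2 .$$
Integrate over $E_j$ against $\varphi$ and use the first two facts. Then apply the Poincaré inequality in the range of $P_j$. This gives
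$$2\,\mathrm P(Y\in E_j)\le\mathrm E(g-g_j)^2(Y)\le\mathrm E\|P_j\nabla g(Y)\|^2 .$$
Summing over $j$ and using (3) yields $2\sum_j\mathrm P(Y\in E_j)\le2\kappa\Phi(-c)$. ∎

## S2 Proof of Theorem 2

The scores are $K$-Lipschitz by Lemma 2, since $K\ge1$. Theorem 1 therefore gives strong control.

For the second claim, put $c=d\delta/(2\sigma)$. We may assume $c\ge2$, since otherwise the stated probability exceeds $1$.

**Reflected scores of the inactive variables.** Let
$$H=\max\{0,\ \max_{k\notin S}\psi_k\}.$$
Conditions 1 give $\mathrm E\max_{k\notin S}f_k(y)\le1/4$. Thus $H$ is finite and 1-Lipschitz, and Markov's inequality gives $\mathrm P(H(y)>0)\le1/2$. So $0$ is a median of $H(y)$, and
$$\mathrm P(H(y)>c\sigma)\le\Phi(-c).$$

For $k\notin S$ we have $u_k^TX\beta=0$. By Lemma 1, $H(M_ky)\le H(y)+c\sigma$ for all $k\notin S$, except with probability $\kappa\Phi(1-c/2)$. Hence, except with probability $2\kappa\Phi(1-c/2)$,
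$$\psi_k(M_ky)\le H(M_ky)\le2c\sigma=d\delta\qquad\text{for all }k\notin S .$$
On this event every inactive variable has reflected score $0$.

**The threshold.** For $k\in S$, $W_k(M_ky)\le(-z_k)_+$. So on the same event $h(y)\le\hat x$. Since $\beta\ge0$, we have $\mathrm P(\hat x>\sigma\ell)\le p\Phi(-\ell)\le1/\ell$. The usual $\chi^2$ bound gives $\mathrm P(\hat\sigma>2\sigma)\le e^{-\nu/2}$.

Outside these exceptional events, $j$ is selected whenever
$$z_j>\hat x+2r\sigma\ell/d\qquad\text{and}\qquad\psi_j(y)>d\delta+\sigma(d+2r).$$
The second condition is equivalent to $1-f_j(y)<q$.

**Variables failing the second condition.** Let $F$ be the event that $\hat S(y+\delta Z)$ misses more than $m$ variables. By Markov's inequality, $\mathrm P(F\mid y)\le q/2$ except with probability $2\pi/q$. In that case, each $j\in S$ with $1-f_j(y)\ge q$ satisfies
$$\mathrm P\big(j\notin\hat S(y+\delta Z),\ F^c\mid y\big)\ge q/2 .$$
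The sum of these probabilities over $j\in S$ is at most $m$. So there are at most $2m/q$ such variables. ∎

## S3 Proof of Theorem 3

The vector $Y=(y,\sigma G)$ is isotropic Gaussian. Let $T_j$ be the reflection along $(u_j,-e_j)/\sqrt2$. It exchanges $z_j$ and $\sigma G_j$. These directions have Gram matrix $(R+I)/2$, whose norm is at most $\kappa$. So Lemma 1 applies to the $T_j$.

### S3.1 Strong control

With probability $1-\alpha/3$, the least-squares residual is such that $\sigma\in[\sigma_-,\sigma_+]$. Condition on such a residual. Step 4 then makes an error with probability at most $2p\Phi(-\ell_\alpha)=\alpha/3$.

For $j\notin S$, let $E_j$ be the event that step 3 selects $j$ and $|z_j|\le\sigma_+\ell_\alpha$. When $|z_j|\ge3d\sigma_+$, the $j$-th term of $h$ is nonpositive. No other term involves $G_j$, so $E_j$ is independent of $G_j$. Therefore
$$\mathrm P(E_j)\le2\,\mathrm P(E_j,\ |G_j|\le1).$$

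Since $\sigma_-\le\sigma$, each $y^{(k)}$ is a 1-Lipschitz function of $Y$, and $h$ is $K$-Lipschitz. On $E_j\cap\{|G_j|\le1\}$, consider the $j$-th term of $h(T_jY)$. It is computed from the simulated response
$$y-(1-\sigma_-/\sigma)z_ju_j,$$
which lies within $\eta\sigma_+\ell_\alpha$ of $y$. The three entries of its minimum are therefore at least
$$K(\psi_j(y)-d\delta)-K\eta\sigma_+\ell_\alpha,\qquad|z_j|-\eta\sigma_+\ell_\alpha,\qquad K(3d\sigma_+-\sigma)\ge2\ell\sigma_+ .$$
By step 3, $h(T_jY)>h(Y)+Kr'\sigma$. Lemma 1 gives
$$\sum_{j\notin S}\mathrm P(E_j)\le2\kappa\Phi(1-r'/2)=\alpha/3 .$$
The three sources of error total at most $\alpha$.

### S3.2 Sensitivity

We no longer condition on the residual. All the estimates below are uniform in $\beta$. We have $\sigma_\pm-\sigma=O_P(\nu^{-1/2})$ and $\eta=O(\nu^{-1/2})$. Since $\nu\ge\log p$, the margin in step 3 is $O_P(\ell/d)$, and $|\sigma-\sigma_-|\max_k|G_k|=O_P(1)$.

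Take $H$ as in Section S2, so that $H(y)=O_P(1)$. Apply Lemma 1 to $H$, viewed as a function of $Y$, with the reflections $T_k$ for $k\notin S$. This gives
$$\max_{k\notin S}H\big(y+(\sigma G_k-z_k)u_k\big)=O_P(1).$$
As $H$ is 1-Lipschitz, $\max_{k\notin S}H(y^{(k)})=O_P(1)$ as well. Since $d\to\infty$, with probability tending to $1$ no inactive variable contributes a positive term to $h$.

Fix a small $\varepsilon>0$, and put $x=\sqrt{(a-t^2)_+}+\varepsilon$, with $x+\varepsilon<1$. Then
$$\sum_{k\in S}\mathrm P\big(|z_k|<4d\sigma,\ |G_k|>x\ell\big)\le2p^a\,\Phi(4d-t\ell)\,\Phi(-x\ell)=p^{a-t^2-x^2+o(1)}\to0,$$
because (2) implies $d=o(\ell)$. So, with probability tending to $1$, the right side of step 3 is at most $\sigma(x+\varepsilon)\ell<\sigma\ell$.

In that case every $j$ with $1-f_j(y)<q$ and $|z_j|>\sigma(x+\varepsilon)\ell$ is selected. As in Section S2, with probability tending to $1$ at most $2m/q$ active variables fail the first condition. The expected number failing the second is at most $p^{a-(t-x-\varepsilon)_+^2}$. Take $\varepsilon$ small and apply Markov's inequality. ∎

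## S4 Proof of Theorem 4

### S4.1 Reduction to independent coordinates

In this section and the next, $m$ denotes a number of coordinates. A *cube of size $t$* is a family $\beta(B)$, indexed by $B\in\{0,1\}^m$, together with distinct variables $j_1,..,j_m$, such that
$$X\beta(B)=\mu_0+DB,\qquad\|D\|\le\sigma t\ell,\qquad\beta_{j_i}(B)\ne0\iff B_i=1 .$$
Put $\tau=t\ell$. Let $\zeta\sim\mathcal N(\tau B,I_m)$ and $Z\sim\mathcal N(0,I_n)$ be independent. We can generate the response as
$$y=\mu_0+D\zeta/\tau+(\sigma^2I-DD^T/\tau^2)^{1/2}Z .$$
Every procedure is then a randomized function of $\zeta$.

Let the $B_i$ be independent, equal to $0$ and $1$ with probabilities $\pi_0$ and $\pi_1$, where
$$m\pi_1=p^{a+o(1)},\qquad m\pi_0=p^{b+o(1)}.$$
For $x>0$, put
$$I=\{i:\zeta_i\le x\ell\},\qquad n_1=m\pi_1\Phi((x-t)\ell)=p^{a-(t-x)_+^2+o(1)}.$$

**Lemma 3.** *Suppose that $x^2<b$ and $(t-x)_+^2<a$. Suppose that a procedure has FWER at most $\alpha+o(1)$ on average over $B$. Then, with probability at least $1-\alpha-o(1)$, it selects fewer than $n_1/\log p$ of the variables $j_i$, $i\in I$, and misses at least $(1-o(1))n_1$ active variables.*

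*Proof.* Given $\zeta$ and all the auxiliary randomness, the $B_i$ are independent. For $i\in I$, the posterior odds of $B_i=0$ are at least
$$\omega=(\pi_0/\pi_1)\,p^{t^2-2tx}.$$
We have $n_1\omega\ge p^{b-x^2+o(1)}$, and $n_1$ also grows as a positive power of $p$.

If at least $n_1/\log p$ of these variables are selected, the posterior probability of no error is at most $(1+\omega)^{-n_1/\log p}$, which tends to $0$. So this event has probability at most $\alpha+o(1)$. Finally, $\#\{i\in I:B_i=1\}$ is binomial with mean $n_1\to\infty$. ∎

The next lemma is the sparse-mixture calculation of Ingster (1997) and Donoho and Jin (2004). Here the rare coordinates are the inactive ones.

**Lemma 4.** *Suppose that some $w>\sqrt b$ satisfies $2w^2+2t^2-(t-w)_+^2<a$. Then the total variation distance between the law of $\zeta$ under random $B$ and its law under $B=(1,..,1)$ tends to $0$.*

*Proof.* The assumption implies $b<a$, so $m=p^{a+o(1)}$. Let $\zeta_1\sim\mathcal N(\tau,1)$ and $\Lambda=e^{-\tau\zeta_1+\tau^2/2}$. The likelihood ratio of one coordinate is $1+\pi_0(\Lambda-1)$. Completing the square gives
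$$\mathrm E[\Lambda^2;\ \zeta_1\ge-w\ell]=e^{\tau^2}\Phi((w-t)\ell)\le p^{2t^2-(t-w)_+^2},$$
$$\mathrm E[\Lambda;\ \zeta_1<-w\ell]=\Phi(-w\ell)\le p^{-w^2}.$$
For $u\ge-1$ we have $(\sqrt{1+u}-1)^2\le\min(u^2,|u|)$. Use the first bound on $\{\zeta_1\ge-w\ell\}$, and the second on its complement, where $\Lambda>1$. By subadditivity, the squared Hellinger distance between the two product laws is at most
$$2m\pi_0^2\,p^{2t^2-(t-w)_+^2}+m\pi_0\,p^{-w^2}.$$
Both terms tend to $0$. ∎

### S4.2 Conclusion of the proof of the theorem

We use the restricted invertibility theorem of Spielman and Srivastava (2012). If a matrix $U$ has $s$ unit columns and $0<\varepsilon<1$, then some set $J$ of at least $\lfloor\varepsilon^2s/\|U\|^2\rfloor$ columns satisfies $U_J^TU_J\succeq(1-\varepsilon)^2I$.

Apply it repeatedly to the vectors $u_j$, $j\in T$, removing each block once it is found. This covers all but $\varepsilon|T|$ variables by disjoint blocks $J$ of size
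$$m=\lfloor\varepsilon^3|T|/\kappa\rfloor=p^{a+o(1)},$$
each with $R_{JJ}\succeq(1-\varepsilon)^2I$. For one block, let $U_J$ have columns $u_j$, $j\in J$, and define
$$D=U_JR_{JJ}^{-1}\mathrm{diag}(\theta_J),\qquad X\beta(B)=X\beta-D(\mathbf 1-B).$$
Then $u_j^TX\beta(B)=\theta_jB_j$ for $j\in J$, and $\beta(\mathbf 1)=\beta$. For large $p$, this is a cube of size $t'=t/(1-\varepsilon)^2$.

Take $\varepsilon$ small and $\pi_0=p^b/m$, where $x<\sqrt b<w$ are chosen as follows.

- If $t\ge\sqrt a/2$, take all three slightly below $\sqrt a-t'$. Then $w<t'$, and the expression in Lemma 4 equals $(w+t')^2<a$.
- If $t<\sqrt a/2$, take all three slightly above $t'$. The expression is then close to $4t'^2<a$.

Lemmas 3 and 4 apply in both cases. Lemma 4 transfers the first conclusion of Lemma 3 to the true $\beta$: with probability at least $1-\alpha-o(1)$, fewer than $n_1/\log p$ variables indexed by $I$ are selected.

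Under the true $\beta$, all these variables are active and $|I|=(1+o_P(1))n_1$. The exponent of $n_1$ can be made arbitrarily close to $e_+(a,t)$. This proves the first claim.

In the second case $x>t'$, so $n_1=(1-o(1))m$. The expected proportion selected in the block is then at most $\alpha+o(1)$. The $o(1)$ term does not depend on the block. Summing over the blocks and letting $\varepsilon\to0$ proves the second claim. ∎

## S5 Proofs of Corollaries 2 and 3

### S5.1 Sparse inverse Gram matrices

Each row of $R$ has at most $\Delta$ nonzero entries, all of absolute value at most $1$. So $\kappa\le\Delta$, and Theorem 5 applies. It suffices to prove
$$e_{\rm res}(\sigma)\ge\big[a-(t-\sqrt a)_+^2\big]_+,\tag{4}$$
because the right side is at least $e_\pm(a,t)$. We may assume that it is positive.

Choose $m=\lfloor p^a/\Delta\rfloor$ variables $j_i$ whose neighbourhoods $N_i=\{k:R_{j_ik}\ne0\}$ are disjoint. This is possible for large $p$, since each choice excludes at most $\Delta^2$ variables. The vectors $u_{j_i}$ are then orthonormal.

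Let $D$ have columns $\sigma t\ell\,u_{j_i}$. Let $\mu_0$ be the vector in the column space of $X$ with $u_k^T\mu_0=2\sigma t\ell$ for $k\in\bigcup_i(N_i\setminus\{j_i\})$, and $u_k^T\mu_0=0$ otherwise. Under the mean $\mu_0+DB$:

- $\theta_{j_i}=\sigma t\ell B_i$;
- the other variables of each $N_i$ have $\theta_k\in[\sigma t\ell,3\sigma t\ell]$;
- all remaining variables are inactive.

This is a cube of size $t$ contained in $\Theta^+(a,t)$. Apply Lemma 3 with $\pi_0=\pi_1=1/2$ and $b=a$, and let $x\uparrow\sqrt a$. This gives (4). ∎

### S5.2 Toeplitz designs

The matrix $\Omega$ is tridiagonal, with $\Omega_{jj}=v$ for $1<j<p$ and $\Omega_{jj}\le v$ at the two ends. So Corollary 2 and (4) apply.

**Second lower bound.** Take $m\sim p/\log p$ interior variables $j_i$, spaced $\lceil\log p\rceil$ apart. Give them the coefficients $\sigma t\ell\sqrt v\,B_i$, and set the other coefficients to $0$. The Gram matrix of these columns has norm $1+o(1)$. We therefore have a cube of size $t\sqrt v+\varepsilon$, for any $\varepsilon>0$ and large $p$.

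With $\pi_1=p^a/(2m)$, the vector $\beta(B)$ belongs to $\Theta^+(a,t)$ with probability $1-o(1)$. Apply Lemma 3 with $b=1$, and let $x\uparrow1$ and $\varepsilon\to0$. This gives
$$e_{\rm res}(\sigma)\ge\big[a-(t\sqrt v-1)_+^2\big]_+ .$$

**Upper bound.** At noise level $\sigma'>\sigma$, select $j$ when
$$X_j^Ty>\sigma'(1+\varepsilon)\ell\qquad\text{and}\qquad z_j>\sigma'(\sqrt a+\varepsilon)\ell .$$
A variable at distance more than $(\log p)^2$ from $S$ has $\mathrm E X_j^Ty=o(1)$, uniformly over the class. So with probability tending to $1$ none of these variables passes the first test. There are at most $p^{a+o(1)}$ other inactive variables, and with probability tending to $1$ none of them passes the second test. The FWER on the class thus tends to $0$.

For an interior active variable, nonnegativity of $\rho$ and $\beta$ gives $\mathrm E X_j^Ty\ge\beta_j\ge\sigma t\ell\sqrt v$. With $t'=t\sigma/\sigma'$, the expected number of misses is at most
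$$2+p^{a-(t'\sqrt v-1-\varepsilon)_+^2}+p^{a-(t'-\sqrt a-\varepsilon)_+^2}.$$
Let $\varepsilon\to0$ and $\sigma'\downarrow\sigma$. Then $e_{\rm res}(\sigma+)$ is at most the larger of the two lower bounds, and Corollary 2 completes the proof. ∎
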